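# A Sharp Threshold for Cycling in a Discretization Method for Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reemtsen's discretization method deletes inactive constraints and must choose among the solutions of its subproblems. The solution of least norm is known to prevent cycling. It was left open whether the same holds for the solution nearest to the previous iterate, which performed best in practice. We show that it does not. More generally, let the method choose the solution nearest to a combination $\theta_1a_{k-1}+\dots+\theta_pa_{k-p}$ of earlier iterates. For fixed nonnegative weights, we prove that it converges on all linear Chebyshev approximation problems if and only if $\sum(2j+1)\theta_j\le1$. Thus, for $p=1$, the threshold is $1/3$. For weights of arbitrary sign, the sign of a cosine polynomial decides the question, except in a boundary case. The cycles occur already when a bivariate polynomial is approximated on a square by polynomials of sufficiently high degree, with equispaced grids and the activity tolerances of the original experiments.

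**Key Words.** Semi-infinite programming, discretization methods, Chebyshev approximation, cycling, nonnegative trigonometric polynomials.

## 1. Introduction

Let $B\subset\mathbb R^s$ be compact, and let $z:B\to\mathbb R^n$ and $r:B\to\mathbb R$ be continuous. For $G\subseteq B$, we write $G^\pm:=G\times\{-1,1\}$. The signed error of $a\in\mathbb R^n$ at $\xi=(x,\sigma)\in B^\pm$ is
$$E(a,\xi):=\sigma\,(r(x)-\langle a,z(x)\rangle).$$
Each set $D\subseteq B^\pm$ defines a linear program

$P[D]$: Minimize $\mu$ over all $(a,\mu)$ with $E(a,\xi)\le\mu$, $\xi\in D$.

We denote its value by $\mu(D)$ and the set of its optimal vectors $a$ by $S(D)$. The semi-infinite program $P[B^\pm]$ is the linear Chebyshev approximation problem.

Following earlier work in Refs. 2 and 3, Reemtsen (Ref. 1) solves this problem through finite programs $P[D_k]$. The set $D_{k+1}$ consists of all constraints of the current grid which are violated or nearly active at the iterate $a_k\in S(D_k)$. For multivariate problems, $S(D_k)$ often has more than one element, and the values $\mu(D_k)$ can then stagnate.

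Two choices of $a_k$ are proposed in Ref. 1, Eqs. (10) and (11): the point of $S(D_k)$ nearest to the origin, and the point nearest to $a_{k-1}$. Lemma 3.2 there excludes infinite stagnation for the first choice. The second was faster, was never seen to cycle, and was built into the final algorithm. Whether the lemma extends to it is stated in Ref. 1 as an open question. We know of no later answer.

The convergence proofs known to us for comparable deletion rules use a fixed strictly convex function. It is either the objective (Refs. 4 and 5) or, as in Ref. 1 and in level methods with restricted memory (Ref. 6), the squared distance from a fixed point. We ask how far this point may follow the iterates. So we let $a_k$ be the point of $S(D_k)$ nearest, in the Euclidean norm, to
$$w_k:=\theta_1a_{k-1}+\dots+\theta_pa_{k-p}.\tag{1}$$
The rules of Ref. 1 are the cases $p=1$ with $\theta_1=0$ and $\theta_1=1$. The answer depends on the cosine polynomial
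$$T_\theta(t):=1-\sum_{j=1}^p\theta_j\,(1+2\cos t+\dots+2\cos jt).\tag{2}$$

In Section 2, we prove convergence if $T_\theta>0$ on $(0,\pi]$. In Section 3, we answer the question of Ref. 1 by an example with five coefficients. We then show that every periodic sequence satisfying one strict inequality per step gives rise to a cycle in bivariate polynomial approximation. In Section 4, we conclude that cycles exist whenever $T_\theta$ has a negative value, and we obtain the sharp bounds on the weights.

Several tools come from elsewhere. Frequency-domain inequalities are a standard device of control theory; see Ref. 7 for their use in optimization. The constant $1/3$ arises from a similar estimate as a sufficient bound for the inertial proximal method (Ref. 8). Regular polygons serve as cycles of the heavy-ball method in Ref. 9. The point sets in Lemma 3.3 are built from star configurations, whose ideals are known (Ref. 10), and we use them as extremal signatures in the sense of Ref. 11. We prove the facts about them that we need.

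## 2. Discretization Method

**Assumption A1.** $G_0\subset G_1\subset\cdots$ are finite subsets of $B$ whose union is dense in $B$, and the vectors $z(x)$, $x\in G_0$, span $\mathbb R^n$.

**Algorithm 2.1.**

*Step 0.* Fix $\epsilon_i\in(0,1)$ and $\delta_i\ge0$, $i\in\mathbb N$, with $\delta_i\to0$. Let $D_0:=G_0^\pm$, take $a_0\in S(D_0)$, and put $a_j:=a_0$ for $j<0$. Set $k:=0$ and $i:=1$.

*Step 1.* As long as $E(a_k,\xi)\le\mu(D_k)+\delta_i$ for all $\xi\in G_i^\pm$, set $\tilde a_i:=a_k$ and increase $i$ by one.

*Step 2.* Set $D_{k+1}:=\{\xi\in G_i^\pm\mid E(a_k,\xi)\ge(1-\epsilon_i)\mu(D_k)\}$.

*Step 3.* Increase $k$ by one, let $a_k$ be the point of $S(D_k)$ nearest to $w_k$, and return to Step 1.

For $w_k=a_{k-1}$, this is Algorithm 4.1 of Ref. 1, with the selection rule applied from $k=1$ on.

All subproblems are solvable. Indeed, $\mu(D_0)\ge0$. If $\mu(D_k)\ge0$, then $D_{k+1}$ contains every constraint of $D_k$ which is active at $a_k$. Consequently:

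(F) A sufficiently short step from $(a_k,\mu(D_k))$ toward any feasible point of $P[D_{k+1}]$ is feasible for $P[D_k]$.

It follows that $\mu(D_k)\le\mu(D_{k+1})\le\mu(B^\pm)$.

We say that the algorithm *converges* if it leaves every grid after finitely many iterations. In that case, $E(\tilde a_i,\cdot)\le\mu(B^\pm)+\delta_i$ on $G_i^\pm$. By A1, the sequence $\{\tilde a_i\}$ is then bounded, and its accumulation points are best approximations. We say that the algorithm *cycles* if it stays on one grid forever and $\{a_k\}$ is eventually periodic. A vector $\theta\in\mathbb R^p$ is *safe* if the algorithm converges for all data satisfying A1 and all choices in Step 0.

Multiplying out (2) gives
$$(1-\cos t)\,T_\theta(t)=1-\cos t-\sum_{j=1}^p\theta_j\,[\cos jt-\cos(j+1)t].\tag{3}$$

**Lemma 2.1.** Let $T_\theta>0$ on $(0,\pi]$. Let $\{a_k\}$ be a sequence in $\mathbb R^n$, and put $u_k:=a_k-\sum_j\theta_ja_{k-j}$. Suppose that, for some $C$ and all large $k$,
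$$\langle u_k,a_{k+1}-a_k\rangle\ge0,\qquad\langle u_k,a_k\rangle\le C\|u_k\|.\tag{4}$$
Then $\{a_k\}$ is bounded and $a_{k+1}-a_k\to0$.

**Proof.** We may assume that $\theta_p\ne0$ or $p=0$. We may also set $a_k:=0$ for $k<0$, since this does not affect (4) for large $k$. Let
$$H(\zeta):=(1-\zeta)\Big(1-\sum_j\theta_j\zeta^j\Big)=\sum_{j=0}^{p+1}H_j\zeta^j .$$
Then $H_{p+1}\neq0$ and $u_k-u_{k-1}=\sum_jH_ja_{k-j}$.

For $\zeta$ on the unit circle with argument $t$, the real part of $H(\zeta)$ is the nonnegative cosine polynomial (3). By the Fejér–Riesz theorem (Ref. 12), it equals $|q(\zeta)|^2$ for a real polynomial $q(\zeta)=\sum_{j=0}^{p+1}q_j\zeta^j$. Here $2q_0q_{p+1}=H_{p+1}\ne0$, and $\zeta=1$ is the only zero of $q$ on the unit circle. For every finitely supported sequence $\{b_k\}$ in $\mathbb R^n$, Parseval's identity yields
$$\sum_k\Big\|\sum_jq_jb_{k-j}\Big\|^2=\sum_k\Big\langle\sum_jH_jb_{k-j},\,b_k\Big\rangle .\tag{5}$$

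Take $b_k:=a_k$ for $k\le K$ and $b_k:=0$ for $k>K$, and let $R_K^2:=\sum_{j=0}^p\|a_{K-j}\|^2$. By (4), the right-hand side of (5) is
$$\sum_{k=0}^K\langle u_k-u_{k-1},a_k\rangle=\langle u_K,a_K\rangle-\sum_{k=0}^{K-1}\langle u_k,a_{k+1}-a_k\rangle\le C'(R_K+1),$$
with $C'$ independent of $K$. The left-hand side of (5) is
$$\sum_{k=0}^K\Big\|\sum_jq_ja_{k-j}\Big\|^2+\sum_{l=1}^{p+1}\Big\|\sum_{j=l}^{p+1}q_ja_{K+l-j}\Big\|^2 .$$
The vectors in the second sum arise from $a_K,\dots,a_{K-p}$ by a fixed triangular transformation with diagonal entries $q_{p+1}\neq0$. So this sum is at least $cR_K^2$ with a constant $c>0$. Hence $\{R_K\}$ is bounded. The first sum is then bounded too, and $\sum_jq_ja_{k-j}\to0$.

Every sequence of indices tending to infinity therefore has a subsequence $k(l)$ along which $a_{k(l)+k}$ converges to some $a_k^*$ for each $k\in\mathbb Z$. The limit is a bounded two-sided solution of the recurrence $\sum_jq_ja^*_{k-j}=0$. Such a solution is a combination of sequences $\zeta^{-k}$ with $q(\zeta)=0$ and $|\zeta|=1$, so it is constant. This proves $a_{k+1}-a_k\to0$. □

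**Theorem 2.1.** If $T_\theta>0$ on $(0,\pi]$, then $\theta$ is safe.

**Proof.** Suppose that the algorithm never leaves $G_i$. Only finitely many sets $D_k$ occur, so $\mu(D_k)$ equals a constant $\mu$ for large $k$. Also $a_{k+1}\ne a_k$ for large $k$, since $D_{k+1}$ contains a constraint with $E(a_k,\xi)>\mu$.

If $\mu=0$, all values $\mu(D_k)$ vanish. By induction and A1, we get $G_0^\pm\subseteq D_k$ and $a_k=a_0$ for all $k$, a contradiction.

Let $\mu>0$. Since $a_k$ is the projection of $w_k$, the vector $u_k=a_k-w_k$ satisfies
$$\langle u_k,a-a_k\rangle\ge0,\qquad a\in S(D_k).\tag{6}$$
For large $k$, (F) shows that $a_k+\lambda(a_{k+1}-a_k)\in S(D_k)$ for some $\lambda>0$. This gives the first inequality in (4). The second follows from (6), because the finitely many sets $S(D_k)$ all meet one ball about the origin. By Lemma 2.1, $a_{k+1}-a_k\to0$.

On the other hand, for each large $k$ there is a $\xi\in G_i^\pm$ with $E(a_{k+1},\xi)>\mu$. Then $\xi\notin D_{k+1}$, that is, $E(a_k,\xi)<(1-\epsilon_i)\mu$. Thus
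$$\|a_{k+1}-a_k\|\,\max_{x\in B}\|z(x)\|>\epsilon_i\mu,$$
which is again a contradiction. □

**Remark 2.1.** The origin may be replaced by any point $\bar a$ which stays fixed while $i$ and $\mu(D_k)$ do not change; one applies Lemma 2.1 to $a_k-\bar a$. The argument also excludes infinite stagnation in Algorithm 3.1 of Ref. 1 for general linear semi-infinite programs, provided that all $\delta_i$ are positive. There, (4) holds for the same reasons. Each iteration enforces a constraint which was violated by more than $\delta_i$, so the steps cannot tend to zero.

## 3. Construction of Cycles

We first treat the rule $w_k=a_{k-1}$ by an example which can be checked by hand.

**Example 3.1.** Let $n=5$, let $e_1,\dots,e_5$ be the unit vectors, and let $R$ shift the coordinates cyclically by one place to the right. Put
$$y_k:=R^k(3,2,0,0,2),\qquad v:=(11,10,-20,26,-21),\qquad v':=(-5,-4,10,-14,10).$$
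Then
$$R^kv+2R^kv'=y_k-y_{k-1}.\tag{7}$$
Let $B=[0,1]$. The grid $G_0$ has ten points, carrying the data
$$(z,r)=\big(e_j/6,\ \langle e_j,y_0\rangle/6\pm1/2\big),\qquad j=1,\dots,5.$$
The grid $G_1$ has eleven further points. At one of them, $(z,r)=(0,1)$. The others are $x_k$ and $x_k'$, $k$ mod 5, with the data in Table 1. We extend $z$ and $r$ continuously to $B$.

Table 1. Data and errors $r-\langle a,z\rangle$, Example 3.1.

| Point | $z$ | $r$ | $a=y_k$ | $y_{k+1}$ | $y_{k+2}$ | $y_{k+3}$ | $y_{k+4}$ |
|---|---|---|---|---|---|---|---|
| $x_k$ | $R^kv$ | $12$ | 1 | 0 | 0 | 16 | 1 |
| $x_k'$ | $R^kv'$ | $-2$ | 1 | 0 | 4 | 0 | 6 |

For every $\epsilon_1\in(0,1)$ and every $\delta_1<15$, the algorithm stays on $G_1$ and produces $a_k=y_k$ for all $k\ge0$.

To see this, note that $S(D_0)=\{y_0\}$ and $\mu(D_0)=1/2$. Suppose that $a_{k-1}=y_{k-1}$ and $\mu(D_{k-1})\in\{1/2,1\}$. The error 16 prevents a change of grid. Of the constraints belonging to Table 1, Step 2 selects exactly those with $\sigma=1$ and a positive error. Each positive entry of the table is followed cyclically by an entry at most 1. At all other points of $G_1$, the error of $y_k$ has modulus at most 1. The point with $(z,r)=(0,1)$ is selected, so $\mu(D_k)=1$ and $y_k\in S(D_k)$.

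Both $(x_k,1)$ and $(x_k',1)$ lie in $D_k$ and are active at $y_k$. By (7), $\langle y_k-y_{k-1},a-y_k\rangle\ge0$ on $S(D_k)$, so $a_k=y_k$.

The value 1 is not optimal. By (7), the mean of the ten errors in Table 1, with weights 1 and 2 for the two rows, equals $8/3$ for every $a$. Hence $\mu(G_1^\pm)\ge8/3$.

In this example, the functions $z$ were at our disposal. We now give up this freedom and work in the setting of the bivariate experiments of Ref. 1.

**Assumption A2.** $B=[-1,1]^2$, and $z$ consists of the monomials of total degree at most $d$. The grid $G_i$ is equispaced with stepsize $h_i=2^{-i}h_0$, where $2/h_0$ is an integer not less than $d$. Moreover, $\epsilon_i=4^{1-i}\epsilon_1$.

A2 implies A1, and $G_i=B\cap h_i\mathbb Z^2$ for $i\ge1$. We identify a vector $a$ with its polynomial, so that the space $\Pi_d$ of these polynomials carries the Euclidean norm of the coefficients.

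Let $\Theta\subset\mathbb R^p$ be nonempty and compact. A *loop* for $\Theta$ is a periodic sequence $\{y_k\}_{k\in\mathbb Z}$ in a Euclidean space such that, for all $k$,
$$\Big\langle y_k-\sum_j\theta_jy_{k-j},\ y_{k+1}-y_k\Big\rangle>0,\qquad\theta\in\Theta.\tag{8}$$
This is the strict form of the first inequality in (4). Three lemmas will turn a loop into a cycle of the algorithm. The first supplies a start from the origin.

**Lemma 3.1.** If $\Theta$ has a loop, there are an even $N\ge4$ and vectors $y_k\in\mathbb R^m$, $m:=p+N$, with the following properties:

(a) $y_k=0$ for $k\le0$, and $y_{k+N}=y_k$ for $k>p$;

(b) $y_1,\dots,y_m$ are linearly independent;

(c) (8) holds for all $k\ge1$.

**Proof.** Let $\{\bar y_k\}$ be a loop and $N\ge4$ an even multiple of its period. Put $y_k:=0$ for $k\le0$ and $y_k:=(\bar y_k,K^{\min\{k,p+1\}})$ for $k\ge1$. For $k>p$, the last coordinate contributes nothing to (8), so (8) holds. For $1\le k\le p$, it contributes $K^{2k+1}+O(K^{2k})$, uniformly on $\Theta$. So (8) holds for these $k$ as well if $K$ is large.

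Now append $\eta e_k\in\mathbb R^m$ to $y_k$ for $1\le k\le m$, and continue according to (a). This gives (b). Only the indices $k\le2p+N$ matter in (c), so (c) persists for small $\eta>0$. Finally, identify the span of the $y_k$ isometrically with $\mathbb R^m$. □

We fix such a sequence. An affine function on $\mathbb R^m$ can be prescribed arbitrarily on $Y:=\{y_0,\dots,y_m\}$. For $j,k\ge0$, the equation $y_j=y_k$ implies that $j-k$ is even and $y_{j+1}=y_{k+1}$. For $k\ge1$, the points $y_{k-1},y_k,y_{k+1}$ are distinct.

For $k\geq1$, we call $v\in\mathbb R^m$ *$k$-admissible* if $f(y):=\langle v,y-y_k\rangle$ satisfies $f(y_{k-1})<1$ and, for each $j\ge1$ with $y_j\ne y_k$,
$$f(y_{j-1})>1\quad\text{or}\quad f(y_j)>0.\tag{9}$$
These vectors form an open set. The function $f$ will be the slack of a constraint in units of $\epsilon_i$. That constraint is selected at $y_{k-1}$ and active at $y_k$. By (9), whenever it is selected, the next point of the sequence satisfies it.

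**Lemma 3.2.** For each $k\ge1$, there is a finite set $V_k$ of $k$-admissible vectors such that
$$U_k:=\Big\{y_k-\sum_j\theta_jy_{k-j}\ \Big|\ \theta\in\Theta\Big\}\subset\operatorname{int}\operatorname{cone}V_k.\tag{10}$$

**Proof.** Let $u\in U_k$. By (8), a positive multiple $f$ of $\langle u,\cdot-y_k\rangle$ has $f(y_{k+1})=5$. For $M>0$, define affine functions $f'$ and $f''$ by Table 2.

Table 2. Values of $f'$ and $f''$ on $Y$.

| | $y_{k-1}$ | $y_k$ | $y_{k+1}$ | other $y_j$, $j-k$ even | other $y_j$, $j-k$ odd |
|---|---|---|---|---|---|
| $f'$ | $1/2$ | 0 | 2 | $-M$ | 2 |
| $f''$ | $-M$ | 0 | 2 | 2 | $-M$ |

If either function is negative at $y_j$, $j\geq1$, then it equals 2 at $y_{j-1}$. So both gradients are $k$-admissible. For large $M$, the function $f-f'-f''$ vanishes at $y_k$ and is positive on the rest of $Y$. A small positive multiple of its gradient is therefore $k$-admissible too.

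Thus $u$ is a positive combination of three $k$-admissible vectors. Replace one of them by the vertices of a small $m$-simplex around it. We obtain a finite admissible set whose cone has $u$ in its interior. Finitely many of these interiors cover the compact set $U_k$. □

The next lemma shows that arbitrary constraint normals can be imitated by evaluating polynomials at grid points, with the Euclidean structure preserved.

**Lemma 3.3.** Let $m\ge4$ and $L\ge3$, and let A2 hold with $d\ge(m-1)L$. For $\nu=1,\dots,L$, let $O_\nu\subseteq\mathbb R^m$ be open and nonempty, and let $\kappa_\nu=\kappa_\nu(i)\ge\epsilon_i$ tend to zero as $i\to\infty$. Then, for all large $i$, there are a set $Z\subseteq G_{i-1}\setminus G_{i-2}$ with signs $\sigma_x$, distinct points $x^\nu\in G_i\setminus G_{i-1}$ with signs $\sigma_\nu$, vectors $v_\nu\in O_\nu$, and a linear isometry $J:\mathbb R^m\to\Pi_d$ such that:

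(a) $Z\neq\emptyset$, and there are $\lambda_x>0$ with $\sum_{x\in Z}\lambda_x\sigma_xF(x)=0$ for all $F\in\Pi_d$;

(b) the range of $J$ is $\{F\in\Pi_d\mid F=0\text{ on }Z\}$;

(c) $\sigma_\nu\,(Jy)(x^\nu)=\kappa_\nu\langle v_\nu,y\rangle$ for all $y\in\mathbb R^m$ and all $\nu$.

**Proof.** Let $g:=(m-1)L$. For real numbers $c_{\alpha\nu}$ and $c_j\ne0$, and for $\alpha=1,\dots,m$, put
$$C_0:=\prod_{j=1}^{d-g}\Big(1-\frac{x_1}{c_j}\Big),\qquad C_\alpha:=\prod_{\nu=1}^L(\alpha x_1+x_2-c_{\alpha\nu}),\qquad Q_\alpha:=C_0\prod_{\substack{1\le\beta\le m\\ \beta\ne\alpha}}C_\beta .$$
Let $\ell_{\alpha\nu}$ be the line $\alpha x_1+x_2=c_{\alpha\nu}$. Of the polynomials $Q_1,\dots,Q_m\in\Pi_d$, exactly one does not vanish identically on $\ell_{\alpha\nu}$, namely $Q_\alpha$. So they are linearly independent, and their Gram matrix $\Gamma$ is positive definite. The map
$$Jy:=\sum_\alpha(\Gamma^{-1/2}y)_\alpha Q_\alpha$$
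is an isometry.

*Choice of the lines.* Let $\omega:=1/(2(m+1)L)$, and let $\Gamma_*$ be the Gram matrix for $c_{\alpha\nu}=\nu\omega$ and $c_j=3/4$. Choose $b_\nu\in\Gamma_*^{1/2}O_\nu$ with nonzero coordinates $b_{\alpha\nu}$, and put
$$\sigma_\nu:=\operatorname{sign}\prod_\alpha b_{\alpha\nu},\qquad\rho_\nu:=\Big(\kappa_\nu\prod_\alpha|b_{\alpha\nu}|\Big)^{1/(m-1)},\qquad\gamma_\nu:=\prod_{\nu'\ne\nu}\big((\nu-\nu')\omega\big).$$
Write $h:=h_i$ and let $i\to\infty$. Then $\rho_\nu\to0$. Since $\epsilon_i$ is a constant multiple of $h^2$ and $m\ge4$, we also have $h=o(\rho_\nu)$.

Choose $x^\nu:=(0,t_\nu)$, where $t_\nu=\nu\omega+O(h)$ is an odd multiple of $h$. Choose distinct numbers $c_j=3/4+O(h)$ in $4h\mathbb Z$, and choose
$$c_{\alpha\nu}=\nu\omega-\frac{\rho_\nu}{\gamma_\nu b_{\alpha\nu}}+O(h),\qquad c_{\alpha\nu}\in2h+4\,m!\,h\,\mathbb Z.\tag{11}$$
We select the $c_{\alpha\nu}$ one after another so that no three lines $\ell_{\alpha\nu}$ meet. This excludes only a bounded number of values at each step, so it is compatible with (11). For large $i$, the $mL$ lines are distinct.

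Let $Z_0$ be the set of their intersection points. By (11), these points satisfy
$$x_1\in4h\mathbb Z,\qquad x_2\in2h+4h\mathbb Z.\tag{12}$$
Their limits lie in $[-1/2,1/2]^2$. So, for large $i$, they belong to $B$ and are not zeros of $C_0$. We obtain $Z$ from $Z_0$ by adding, on each line $x_1=c_j$, $d+2$ points of $B$ satisfying (12). Then $Z\subseteq G_{i-1}\setminus G_{i-2}$, and all $Q_\alpha$ vanish on $Z$.

*Proof of (a) and (b).* We claim that a polynomial $F\in\Pi_d$ which vanishes on $Z$, with at most one exception, lies in the span of the $Q_\alpha$.

Such an $F$ vanishes on each line $x_1=c_j$. So $F=C_0F_1$, where $F_1\in\Pi_g$ vanishes on $Z_0$ with at most one exception. At least $mL-2>g$ of the lines $\ell_{\alpha\nu}$ avoid the exceptional point. On each of these, $F_1$ and $Q_\alpha/C_0$ have $g$ distinct common zeros, and the restriction of $Q_\alpha/C_0$ has degree exactly $g$. Hence $F_1=s_\alpha Q_\alpha/C_0$ on that line. The factor $s_\alpha$ is the quotient of the homogeneous parts of degree $g$ at $(1,-\alpha)$, so it does not depend on $\nu$. Now $F_1-\sum_\alpha s_\alpha Q_\alpha/C_0$ vanishes on more than $g$ lines and is therefore zero.

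This proves the claim and (b). The claim also shows that, on $\Pi_d$, evaluation at any point of $Z$ is a linear combination of the evaluations at the other points. A generic combination of these relations has only nonzero coefficients $\lambda_x\sigma_x$, which gives (a).

*Proof of (c).* We have $C_0(x^\nu)=1$. By (11),
$$C_\alpha(x^\nu)=\Big(\frac{\rho_\nu}{\gamma_\nu b_{\alpha\nu}}+O(h)\Big)(\gamma_\nu+o(1))=(1+o(1))\frac{\rho_\nu}{b_{\alpha\nu}} .$$
Hence $Q_\alpha(x^\nu)=(1+o(1))\,\sigma_\nu\kappa_\nu b_{\alpha\nu}$. The identity in (c) holds with
$$v_\nu:=\sigma_\nu\kappa_\nu^{-1}\,\Gamma^{-1/2}\big(Q_\alpha(x^\nu)\big)_{\alpha=1}^m .$$
Since $\Gamma\to\Gamma_*$, these vectors tend to $\Gamma_*^{-1/2}b_\nu\in O_\nu$. □

**Theorem 3.1.** If $\Theta$ has a loop, there is a number $d_0$ with the following property. Let A2 hold with $d\ge d_0$, and let $\epsilon_1\in(0,1)$ and the nonnegative null sequence $\{\delta_i\}$ be arbitrary. Then there is a polynomial $r$ for which Algorithm 2.1 cycles, with
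$$\mu(D_k)=1\quad\text{for all }k\ge1,\qquad\mu(B^\pm)\ge2 .$$
The same $r$ works even if the weights in (1) are chosen anew from $\Theta$ in each iteration.

**Proof.** Take the sequence of Lemma 3.1 and the sets $V_1,\dots,V_{2p+N}$ of Lemma 3.2. For larger $k$, we can use $V_k:=V_{k-N}$. Define two further vectors $v^\pm$ by $\langle v^\pm,y_j\rangle\pm2=\pm2(-1)^j$, $j\ge0$. They satisfy
$$\pm(-1)^j\big(\langle v^\pm,y_j\rangle\pm2\big)>1,\qquad j\ge0.\tag{13}$$
List the elements of $V_1,\dots,V_{2p+N}$, with repetitions, followed by $v^+$ and $v^-$. Let $L$ be the length of this list, and put $d_0:=(m-1)L$.

Fix $d\ge d_0$. We multiply all $y_j$ by a small positive number and divide the listed vectors by it. In this way, we may assume that $|F|\le1$ on $B$ whenever $F\in\Pi_d$ and $\|F\|\le\max_j\|y_j\|$.

Admissibility, (10), and (13) survive small perturbations of the listed vectors. So they remain valid when these vectors range over suitable bounded open neighborhoods $O_1,\dots,O_L$. We apply Lemma 3.3 with $\kappa_\nu:=\epsilon_i$ for $\nu\le L-2$ and $\kappa_\nu:=\max\{\epsilon_i,\delta_i\}$ for the last two indices. We replace the listed vectors by the resulting $v_\nu$.

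Put $f_\nu(y):=\langle v_\nu,y-y_k\rangle$ if the index $\nu$ belongs to $V_k$, and $f_\nu(y):=\langle v_\nu,y\rangle\pm2$ if it belongs to $v^\pm$. By (9) and (13), for all $\nu$ and all $j\ge1$,
$$f_\nu(y_{j-1})\le1\quad\text{implies}\quad f_\nu(y_j)\ge0.\tag{14}$$
We fix $i\geq3$ so large that Lemma 3.3 applies, $\delta_{i-1}<1$, and $\kappa_\nu|f_\nu|\le1$ on $Y$.

Let $r$ be a polynomial which interpolates the values
$$r(x)=\sigma_x\ \ (x\in Z),\qquad r(x^\nu)=\sigma_\nu(1-\kappa_\nu f_\nu(0)),\qquad r=0\ \text{ elsewhere on }G_i .$$
We also let $r$ alternate between $2$ and $-2$ at $d+2$ collinear points of $B\setminus G_i$. This ensures $\mu(B^\pm)\ge2$.

Write $\xi_\nu:=(x^\nu,\sigma_\nu)$ and $\hat Z:=\{(x,\sigma_x)\mid x\in Z\}$. Lemma 3.3 and our normalizations yield three facts.

(i) $E(Jy,\xi_\nu)=1-\kappa_\nu f_\nu(y)$ for all $y\in\mathbb R^m$.

(ii) If $y\in Y$ and $\xi\in G_i^\pm$ is none of the $\xi_\nu$, then $E(Jy,\xi)\le1$, with equality on $\hat Z$.

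(iii) If $D\supseteq\hat Z$, then $\mu(D)\ge1$. If equality holds, then $S(D)$ lies in the range of $J$.

For (iii), note that the mean of $E(a,\cdot)$ over $\hat Z$ with the weights $\lambda_x$ equals 1 for every $a$.

We now follow the algorithm. Since $r=0$ on $G_{i-2}$, it starts with $a_0=0$ and $\mu(D_0)=0$ and advances to $G_{i-1}$. There it forms a set $D_1\supseteq\hat Z$. So $\mu(D_1)=1$ and $0\in S(D_1)$. As $w_1=0$, we get $a_1=0=Jy_0$, and the algorithm passes to $G_i$.

Suppose that $k\ge1$, that $\mu(D_k)=1$, and that $a_j=Jy_{j-1}$ for all $j\le k$. By (13) and (i), one of the last two constraints $\xi_\nu$ has $E(a_k,\xi_\nu)>1+\delta_i$. So the grid does not change.

The set $D_{k+1}$ contains $\hat Z$, and it contains $\xi_\nu$ exactly if $\kappa_\nu f_\nu(y_{k-1})\le\epsilon_i$. In that case, $f_\nu(y_k)\ge0$ by (14). Thus (i)–(iii) give $\mu(D_{k+1})=1$ and $Jy_k\in S(D_{k+1})$.

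By admissibility, all constraints belonging to $V_k$ are in $D_{k+1}$. Hence every element of $S(D_{k+1})$ has the form $Jy$ with $\langle v,y-y_k\rangle\ge0$ for all $v\in V_k$. From (10), we obtain
$$\langle Jy_k-w_{k+1},\,Jy-Jy_k\rangle=\Big\langle y_k-\sum_j\theta_jy_{k-j},\ y-y_k\Big\rangle\ge0,$$
whichever $\theta\in\Theta$ is used. So $a_{k+1}=Jy_k$, and the induction is complete. □

## 4. Application to Particular Selection Rules

**Theorem 4.1.** If $T_\theta(t)<0$ for some $t$, then the conclusion of Theorem 3.1 holds for $\Theta=\{\theta\}$. In particular, $\theta$ is not safe.

**Proof.** By symmetry and continuity, we may take $t\in(0,\pi)$ to be a rational multiple of $\pi$. The sequence $y_k:=(\cos kt,\sin kt)$ is periodic. By (3), the left-hand side of (8) equals $-(1-\cos t)T_\theta(t)>0$. □

**Corollary 4.1.** A vector $\theta$ with nonnegative entries is safe if and only if
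$$3\theta_1+5\theta_2+\dots+(2p+1)\theta_p\le1.$$
In particular, the rule $w_k=\theta_1a_{k-1}$ with $\theta_1\geq0$ is safe exactly for $\theta_1\le1/3$.

**Proof.** The condition says that $T_\theta(0)\ge0$. If $\theta\ne0$, then $T_\theta(t)>T_\theta(0)$ on $(0,\pi]$. If $\theta=0$, then $T_\theta=1$. Now apply Theorems 2.1 and 4.1. □

The share of the iterates in the reference point (1) is $\sum\theta_j$, and the remaining weight rests on the origin. Negative weights allow a larger share than $1/3$, but never $1/2$.

**Corollary 4.2.** Let $c:=\cos(\pi/(p+2))$. Then
$$\sup\Big\{\sum_{j=1}^p\theta_j\ \Big|\ \theta\in\mathbb R^p\text{ is safe}\Big\}=\frac c{1+c}<\frac12 .$$

**Proof.** With $\tau_l:=\theta_l+\dots+\theta_p$, we have
$$T_\theta(t)=1-\tau_1-2\sum_{l=1}^p\tau_l\cos lt .$$
Fejér's inequality (Ref. 12) states that a nonnegative cosine polynomial $\sum_{l=0}^p\alpha_l\cos lt$ satisfies $|\alpha_1|\le2c\alpha_0$, and that equality is attained with $\alpha_0>0$. If $\theta$ is safe, then $T_\theta\ge0$ by Theorem 4.1. Hence $\tau_1\le c(1-\tau_1)$, which is the upper bound.

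Conversely, take an extremal polynomial. After scaling and, if necessary, replacing $t$ by $t+\pi$, it has $\alpha_0=1/(1+c)$ and $\alpha_1=-2c/(1+c)$. It then equals $T_\theta$ for some $\theta$ with $\tau_1=c/(1+c)$. For $0<\lambda<1$, we have $T_{\lambda\theta}=1-\lambda+\lambda T_\theta>0$. So $\lambda\theta$ is safe by Theorem 2.1. □

One might hope to do without the fixed point by averaging or extrapolating recent iterates adaptively. With bounded memory and bounded weights, a single problem defeats all such rules.

**Corollary 4.3.** For every $p\ge1$ and $\Lambda\ge1$, the conclusion of Theorem 3.1 holds for
$$\Theta:=\Big\{\theta\in\mathbb R^p\ \Big|\ \sum\theta_j=1,\ \sum|\theta_j|\le\Lambda\Big\}.$$

**Proof.** Extend the unit vectors of $\mathbb R^{p+2}$ to a two-sided sequence by $e_{k+p+2}:=-e_k$. Any $p+2$ consecutive terms are orthonormal. A sequence with $y_k-y_{k-1}=e_k+e_{k+1}$ has period $2p+4$. For $\theta\in\Theta$,
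$$y_k-\sum_j\theta_jy_{k-j}=\sum_j\theta_j(y_k-y_{k-j})\in e_{k+1}+\operatorname{span}\{e_{k-p+1},\dots,e_k\}.$$
The inner product of this vector with $y_{k+1}-y_k=e_{k+1}+e_{k+2}$ is 1. So $\{y_k\}$ is a loop. □

## 5. Conclusions

The guarantee which Ref. 1 gives for the solution of least norm extends exactly one third of the way toward the solution nearest to the previous iterate. Beyond that point, the method can cycle in bivariate polynomial approximation, although it uses all violated and all nearly active constraints. By Remark 2.1, a convergent substitute is $w_k=\frac13a_{k-1}+\frac23\bar a$, where $\bar a$ is the latest iterate at which the optimal value increased (initially $a_0$).

Our cycles are worst-case constructions in exact arithmetic. In Theorem 3.1, the degree is large and $r$ depends on the parameters of the algorithm, so there is no conflict with the good numerical results of Ref. 1. We have not determined the least degree for which cycling occurs. We also leave open the case where $T_\theta$ is nonnegative and has a zero in $(0,\pi]$, which requires a negative weight.
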